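# Sharp Complexity of the Shrinking Projection Method with All Cuts for Affine Subspaces of $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuyen and Trang gave two parallel shrinking projection methods for the common null point problem. At each step, one stores the half-space of the farthest resolvent, and the other stores the half-spaces of all the resolvents. We ask what the extra half-spaces are worth. We treat the exact methods on finitely many closed affine subspaces with linear regularity constant $K$, and count the iterations needed to reduce the distance to the intersection by a factor $\varepsilon$, for large $K$ and small $\varepsilon$. In an infinite-dimensional Hilbert space, the worst-case orders are $K^2\log(1/\varepsilon)$ and $K\log(1/\varepsilon)$, respectively. In an infinite-dimensional $L_p$ with $1<p<\infty$ and $p\ne2$, the gain disappears. There the method with all cuts has exact order $K^{\max\{p,2\}}\varepsilon^{-|p-2|}$, and the other method obeys the same upper bound. More generally, let $X$ be uniformly convex and uniformly smooth. At a fixed small accuracy, the method with all cuts needs $O(K)$ iterations in $\ell_p(X)$ if this space is Hilbert, and at least order $K^2$ otherwise.

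**Keywords** Shrinking projection method · Common null point problem · Metric projection · Linear regularity · Iteration complexity

**Mathematics Subject Classification (2010)** 47J25 · 47H05 · 46B20 · 90C60

## 1 Introduction

Let $E$ be a uniformly convex and smooth real Banach space with normalized duality mapping $J$, and let $A_1,\dots,A_N:E\to2^{E^*}$ be maximal monotone operators. The common null point problem asks for a point of $S=\bigcap_iA_i^{-1}0$, which is assumed nonempty. For one operator in a Hilbert space, Solodov and Svaiter [15] obtained strong convergence by projecting the starting point onto the intersection of two half-spaces. Takahashi, Takeuchi and Kubota [16] retained all the earlier half-spaces. Their scheme is called the shrinking projection method, and Kimura and Takahashi [8] carried it to Banach spaces.

In 2019, Tuyen and Trang [18, Theorems 3.2 and 3.3] proved the strong convergence of two parallel versions, which allow enlargements of the operators and nonsummable errors. Without errors, and started at the anchor $u$, they read as follows. Put $x_1=u$ and $C_1=E$. At step $n$, let $y_{i,n}$ be the metric resolvent of $A_i$ at $x_n$, and form the *cuts*
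$$H_{i,n}=\{z\in E:\langle y_{i,n}-z,J(x_n-y_{i,n})\rangle\ge0\},\qquad i=1,\dots,N.$$
Choose $i_n$ maximizing $\|x_n-y_{i,n}\|$, and set
$$\text{Method A:}\quad C_{n+1}=C_n\cap H_{i_n,n},\qquad\qquad\text{Method B:}\quad C_{n+1}=C_n\cap\bigcap_{i=1}^NH_{i,n}.$$
In both cases, $x_{n+1}=P_{C_{n+1}}u$.

Method B stores $N$ times as many half-spaces as Method A [18, Remark 3.4]. The two are compared numerically in [18, Section 5] on an affine feasibility problem, but no rate is proved. This suggests a question: *does keeping all the cuts reduce the number of iterations, and does the answer depend on the space?*

We study it for affine problems. Thus $A_i$ is the normal cone of a closed affine subspace $Q_i$, so that $y_{i,n}=P_{Q_i}x_n$ and $S=\bigcap_iQ_i$. The family is *$K$-regular* (see [4]) if
$$d(x,S)\le K\max_id(x,Q_i)\quad\text{for all }x\in E. \tag{1.1}$$
For a run of either method, count the indices $n$ with $d(x_n,S)>\varepsilon\,d(u,S)$. Let $\mathcal N_A(K,\varepsilon)$ and $\mathcal N_B(K,\varepsilon)$ be the suprema of this count over all runs on all finite $K$-regular families in $E$.

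For an infinite-dimensional $L_p$, large $K$ and small $\varepsilon$, we prove the following, with constants depending only on $p$.

| | Method A | Method B |
|---|---|---|
| $p=2$ | $\asymp K^2\log(1/\varepsilon)$ | $\asymp K\log(1/\varepsilon)$ |
| $1<p<2$ | $\lesssim K^2\varepsilon^{p-2}$ | $\asymp K^2\varepsilon^{p-2}$ |
| $2<p<\infty$ | $\lesssim K^p\varepsilon^{2-p}$ | $\asymp K^p\varepsilon^{2-p}$ |

So the extra cuts improve the worst-case order exactly when $p=2$, and the exponent of $K$ for Method B is discontinuous there. The upper bounds do not depend on $N$, and the lower bounds use at most three subspaces. Our main result is the lower bound for Method B, Theorem 3.7. It holds in every non-Hilbert space $\ell_p(X)$ with $X$ uniformly convex and uniformly smooth.

The closest earlier work is the following. In Hilbert spaces, Pang [13, 14] stored supporting half-spaces and hyperplanes to speed up projection methods. For affine subspaces, he proved strong convergence and observed the speed-up numerically. Conjugate gradients are known to accelerate alternating projections onto two subspaces [9], and Bridson and Greif [5] use several search directions per step, as Method B does.

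Our upper bound for Method B in Hilbert spaces adapts to half-spaces a classical mechanism: minimization over past directions makes residuals orthogonal, and orthogonality gives acceleration [7, 10]. Our Hilbert space examples start from the tridiagonal worst case in [11]. In Banach spaces, Bargetz and Medjic [3] gave conditions for the linear convergence of iterated Bregman projections onto subspaces. Our general upper bound uses an energy argument familiar from greedy approximation [17]. We know of no earlier matching bounds for the shrinking projection method in $L_p$.

Section 2 collects the tools, Section 3 proves the bounds, and Section 4 applies them to particular spaces. Section 5 returns to the numerical test of [18].

## 2 Preliminaries

For $U\subset E$ and $W\subset E^*$, we write $U^\perp$ and $W_\perp$ for the annihilators. Since $E$ is reflexive, $(W_\perp)^\perp=W$ for every closed subspace $W$. Unit coordinate vectors are denoted by $e_n$, and $p'$ is the exponent conjugate to $p$.

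**Lemma 2.1** [1] *Let $C\subset E$ be closed and convex, and let $z\in C$. Then $z=P_Cx$ if and only if $\langle z-y,J(x-z)\rangle\ge0$ for all $y\in C$.*

**Lemma 2.2** *Let $U$ be a closed linear subspace and let $x\notin U$. The cut produced by $U$ at $x$ is $\{z:\langle z,\phi\rangle\le0\}$, where $\phi$ is the unique maximizer of $\langle x,\cdot\rangle$ on the unit ball of $U^\perp$. Moreover, $\langle x,\phi\rangle=d(x,U)$.*

*Proof* Let $y=P_Ux$ and $\phi=J(x-y)/\|x-y\|$. Lemma 2.1 gives $\phi\in U^\perp$, so the cut has the stated form. For $\psi$ in the unit ball of $U^\perp$, we have $\langle x,\psi\rangle=\langle x-y,\psi\rangle\le\|x-y\|$. By smoothness, equality holds only for $\psi=\phi$. □

We call any positive multiple of $\phi$ a *normal* of the cut. If $x\in U$, the cut is all of $E$.

**Lemma 2.3** [19] *Suppose that the moduli of convexity and smoothness of $E$ have power types $s$ and $t$, respectively, with $1<t\le2\le s$. Then there are $c_E,C_E>0$ such that*
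$$\langle y,Jx\rangle\ge0\ \Longrightarrow\ \|x+y\|^s\ge\|x\|^s+c_E\|y\|^s,$$
$$\langle y,Jx\rangle=0\ \Longrightarrow\ \|x+y\|^t\le\|x\|^t+C_E\|y\|^t.$$

For $L_p$ and the Schatten class $S_p$, this applies with $s=\max\{p,2\}$ and $t=\min\{p,2\}$, and the constants depend only on $p$ [2].

**Lemma 2.4** *Let $F$ be the range of a linear projection $\Pi$ of norm one on $E$. A $K$-regular family of closed subspaces of $F$ is $(K+2)$-regular in $E$. For $u\in F$, each method produces the same iterates in $E$ as in $F$.*

*Proof* Let $x\in E$ and $\rho=\max_id(x,Q_i)$. Then $d(\Pi x,Q_i)\le\rho$ and $\|x-\Pi x\|\le2\rho$, which proves the first claim.

For $x\in F$, smoothness gives $J_Ex=\Pi^*J_Fx$. Hence the cuts in $E$ are the preimages under $\Pi$ of the cuts in $F$. Finally, $\|u-\Pi z\|\le\|u-z\|$, so $P_{\Pi^{-1}C}u=P_Cu$ for every nonempty closed convex $C\subset F$. □

Let $1<p<\infty$, and let $X\ne\{0\}$ be uniformly convex and uniformly smooth. Then $\ell_p(X)$ and its dual are uniformly convex [6]. A *block* is a finite $\ell_p$-sum of copies of $X$. Finite $\ell_p$-sums of blocks are blocks, and so is $L_p(\Omega;X)$ for a finite probability space $\Omega$. Every block is isometric to the range of a projection of norm one on $\ell_p(X)$.

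In these spaces we use $jx=\|x\|^{p-2}Jx$, with $j0=0$. This mapping acts coordinatewise on $\ell_p$-sums, and $\langle x,jx\rangle=\|x\|^p$.

## 3 Main Results

We translate so that $P_Su=0$. Then $S$ and the $Q_i$ are linear subspaces. We begin with two properties shared by the methods.

**Lemma 3.1** *For both methods, the following hold for all $m\ge n\ge1$ and $z\in S$:*

i) $\langle x_n,J(u-x_n)\rangle=\langle z,J(u-x_n)\rangle=0$ *and* $\langle x_m,J(u-x_n)\rangle\le0$;

ii) $\|x_n-x_{n+1}\|\ge\max_id(x_n,Q_i)$.

*Proof* By Lemma 2.2, $C_n$ is a closed convex cone containing $S$. Applying Lemma 2.1 with $y=0$ and $y=2x_n$ gives $\langle x_n,J(u-x_n)\rangle=0$. Therefore $\langle y,J(u-x_n)\rangle\le0$ for all $y\in C_n$, including $\pm z$ and $x_m$.

For ii), we may assume $x_n\notin S$. Both methods keep a farthest cut. If $\phi$ is its unit normal, then $\langle x_n-x_{n+1},\phi\rangle\ge\langle x_n,\phi\rangle=\max_id(x_n,Q_i)$. □

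**Theorem 3.2** *Let $E$, $s$ and $t$ be as in Lemma 2.3. There is a constant $C$, depending only on $s,t,c_E,C_E$, such that for $K\ge1$ and $0<\varepsilon\le1/2$,*
$$\mathcal N_A(K,\varepsilon),\ \mathcal N_B(K,\varepsilon)\le\begin{cases}CK^s\varepsilon^{t-s}&\text{if }s>t,\\ CK^2\log(1/\varepsilon)&\text{if }s=t=2.\end{cases}$$

*Proof* If $u\in S$, there is nothing to count, so we normalize $\|u\|=d(u,S)=1$. Put $\rho_n=d(x_n,S)$ and $\Delta_n=1-\|u-x_n\|^s$. Since $0\in C_n$, we have $\Delta_n\ge0$ and $\rho_n\le2$. Lemmas 2.3 and 3.1, together with (1.1), give
$$\Delta_n-\Delta_{n+1}\ge c_E\|x_n-x_{n+1}\|^s\ge c_E(\rho_n/K)^s.$$
For $z=P_Sx_n$, the same lemmas give $1\le\|u-z\|^t\le\|u-x_n\|^t+C_E\rho_n^t$. Hence
$$\Delta_n\le\frac st\big(1-\|u-x_n\|^t\big)\le\frac stC_E\rho_n^t.$$
Let $I_l=\{n:2^{-l}<\rho_n\le2^{1-l}\}$ for $l\ge0$. If $I_l$ is nonempty, then
$$|I_l|\,c_EK^{-s}2^{-ls}\le\sum_{n\in I_l}(\Delta_n-\Delta_{n+1})\le\Delta_{\min I_l}\le\frac stC_E2^{(1-l)t}.$$
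Thus $|I_l|\le C'K^s2^{l(s-t)}$. Summing over the $l$ with $2^{1-l}>\varepsilon$ proves the theorem. □

In a Hilbert space, Method B does much better than this bound, while Method A does not.

**Theorem 3.3** *Let $E$ be an infinite-dimensional Hilbert space. For $K\ge8$ and $0<\varepsilon\le1/2$, with absolute constants,*
$$\mathcal N_A(K,\varepsilon)\asymp K^2\log(1/\varepsilon),\qquad\mathcal N_B(K,\varepsilon)\asymp K\log(1/\varepsilon).$$

*Proof* The upper bound for Method A is Theorem 3.2.

Consider Method B. Lemma 3.1 i) shows that $x_n\in S^\perp$ and that $\langle x_m,x_n\rangle\ge\langle x_m,u\rangle=\|x_m\|^2$ for $m\ge n$. In particular,
$$\|x_n-x_{n+1}\|^2\le\|x_n\|^2-\|x_{n+1}\|^2.$$
Let $R_i=I-P_{Q_i}$. Since every cut is kept,
$$\langle R_ix_m,R_ix_n\rangle=\langle x_m,R_ix_n\rangle\le0\quad\text{for }m>n. \tag{3.1}$$
Put $y=x_m+\dots+x_{m+k-1}$. Then $d(y,S)=\|y\|\ge k\|x_{m+k-1}\|$. On the other hand, (3.1) and Lemma 3.1 ii) give
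$$d(y,Q_i)^2\le\sum_{n=m}^{m+k-1}\|R_ix_n\|^2\le\sum_{n=m}^{m+k-1}\|x_n-x_{n+1}\|^2\le\|x_m\|^2.$$
By (1.1), $\|x_{m+k-1}\|\le(K/k)\|x_m\|$. Taking $k=\lceil2K\rceil$, we obtain $\mathcal N_B(K,\varepsilon)\le2K\lceil\log_2(1/\varepsilon)\rceil$.

For the lower bounds, Lemma 2.4 allows us to work in $\ell_2$ or $\ell_2\oplus\ell_2$, with $K\ge6$. Fix $0<q<1$ and put
$$g_n=\sum_{m\ge n}q^me_m,\qquad f_1=e_1,\qquad f_n=e_n-qe_{n-1}\quad(n\ge2).$$
Then $\langle g_m,f_n\rangle=q^n\delta_{mn}$, and the $f_n$ of equal parity are orthogonal. Let $U_1=\{f_n:n\text{ odd}\}^\perp$ and $U_2=\{f_n:n\text{ even}\}^\perp$.

The point $g_n$ lies in one of these subspaces. The other produces a cut with normal $f_n$, and its distance from $g_n$ is
$$q^n/\|f_n\|\ge\sigma\|g_n\|,\qquad\text{where }\sigma^2=\frac{1-q^2}{1+q^2}.$$
Take $u=g_1$. Since $e_m=\sum_{l\le m}q^{m-l}f_l$, the vector $u-g_{n+1}$ is a nonnegative combination of $f_1,\dots,f_n$. These vectors are orthogonal to $g_{n+1}$. By Lemma 2.1 and induction, both methods give $x_n=g_n$, and $\|x_n\|=q^{n-1}\|u\|$.

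Next,
$$d(x,U_1)^2+d(x,U_2)^2\ge\frac12\sum_n\langle x,f_n\rangle^2\ge\frac12(1-q)^2\|x\|^2.$$
So the pair has intersection $\{0\}$ and is $2/(1-q)$-regular. With $q=1-2/K$, at least $\frac K4\log(1/\varepsilon)$ iterates are counted. This is the lower bound for Method B.

For Method A, use $U_1\oplus\{0\}$, $U_2\oplus\{0\}$ and $U_3=\{(z,\sigma z):z\in\ell_2\}$. Since $d((g_n,0),U_3)<\sigma\|g_n\|$, the third cut is never chosen, and the iterates are unchanged. Suppose that $x$ is within $\rho$ of $U_1\oplus\{0\}$ and of a point $(z,\sigma z)$. Then $\sigma\|z\|\le2\rho$, so $\|x\|\le(3+2/\sigma)\rho$. Choose $q$ so that $\sigma=4/K$. The family is then $K$-regular, and $\log(1/q)\le2\sigma^2$. Hence at least $\frac{K^2}{32}\log(1/\varepsilon)$ iterates are counted. □

The acceleration came from (3.1), because many pairwise obtuse unit vectors in a Hilbert space have a small mean. We now show that this fails in every other space $\ell_p(X)$. The underlying asymmetry is the one in Opial's example for $L_p$ [12].

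For the rest of this section, $X\neq\{0\}$ is uniformly convex and uniformly smooth, $1<p<\infty$, and
$$s=\max\{p,2\},\qquad t=\min\{p,2\}.$$
We assume that $\ell_p(X)$ is not a Hilbert space, that is, $p\ne2$ or $X$ is not a Hilbert space.

**Lemma 3.4** *There are $\gamma\in(0,1)$ and $C_0>0$, depending only on $p$ and $X$, with the following property. For every $k$, some block $V$ contains unit vectors $y_0,\dots,y_k$ such that the functionals $\phi_n=jy_n$ satisfy*
$$\langle y_m,\phi_n\rangle=-\gamma\quad(m\ne n),\qquad\|\alpha\|_{s'}+\Big|\sum_n\alpha_n\Big|\le C_0\Big\|\sum_n\alpha_n\phi_n\Big\|\quad(\alpha\in\mathbb R^{k+1}).$$

*Proof* We claim that some finitely valued random vector $\xi$ in $X$ satisfies $\langle\mathbb E\xi,\mathbb Ej\xi\rangle<0$. Otherwise $\langle\sum a_i,\sum ja_i\rangle\ge0$ for every finite list in $X$. Apply this to a list consisting of $c$ and of $\nu$ copies each of $a$, $b$ and $-a-b$. We get
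$$\big\langle c,\ \nu\big(ja+jb-j(a+b)\big)+jc\big\rangle\ge0.$$
Letting $\nu\to\infty$ and varying $c$ shows that $j$ is additive. Then $j(2a)=2ja$ forces $p=2$, and additivity yields the parallelogram law. This contradicts our assumption and proves the claim.

Normalize $\mathbb E\|\xi\|^p=1/2$ and put $\gamma=-\langle\mathbb E\xi,\mathbb Ej\xi\rangle\in(0,1/2]$. Let $\xi_0,\dots,\xi_k$ be independent copies of $\xi$ on a finite probability space $\Omega$. For a unit vector $w\in X$, set
$$y_n=(\xi_n,\,2^{-1/p}e_n\otimes w)\in V=L_p(\Omega;X)\oplus_p\ell_p^{k+1}(X).$$
These are unit vectors, and independence gives $\langle y_m,\phi_n\rangle=-\gamma$ for $m\ne n$.

Let $\zeta=\sum\alpha_n\phi_n$. Taking the expectation of its first component gives $\|\zeta\|\ge\|\mathbb Ej\xi\|\,|\sum\alpha_n|$. Its second component gives $\|\zeta\|\ge2^{-1/p'}\|\alpha\|_{p'}$. This settles the case $p\ge2$.

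Suppose $p<2$. The vector $j\xi$ is not constant, since $\gamma>0$. Choose a unit vector $w'\in X$ such that $\langle w',j\xi\rangle$ has variance $v>0$. Since $p'>2$,
$$\|\zeta\|\ge\Big\|\sum_n\alpha_n\langle w',j\xi_n\rangle\Big\|_{L_2}\ge\sqrt v\,\|\alpha\|_2.\qquad\square$$

Call distinct points $z_0,\dots,z_k$ a *chain* if
$$\langle z_m,j(z_0-z_n)\rangle=0\quad\text{for }0\le n\le m\le k. \tag{3.2}$$
The next lemma turns a chain into a run of Method B. Two subspaces steer the iterates along the chain. A third makes the family regular, but its cuts never affect the iterates.

**Lemma 3.5** *Let $z_0,\dots,z_k$ be a chain in a block $F$, and let $\Lambda,L\ge1$. Suppose that a linear mapping $D=(D',D''):F\to\mathbb R^{k+1}\times\mathbb R$ and numbers $\eta_n>0$ satisfy*
$$\|D'z\|_s+|D''z|\le\Lambda\|z\|\quad(z\in F),\qquad Dz_n=\eta_n(e_n,1),\qquad\|z_n\|\le L\eta_n\quad(0\le n\le k).$$
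*Then some block containing $F$ has three closed subspaces with intersection $\{0\}$ on which Method B, started at $u=z_0$, gives $x_{n+1}=z_n$ for $0\le n\le k$. The family is $C_1L$-regular, where $C_1$ depends only on $p$, $X$ and $\Lambda$.*

*Proof* **Step 1: a biorthogonal system.** Put $v_n=u-z_n$. For $m<n$, (3.2) gives $\langle v_n,jv_m\rangle=\|v_m\|^p$. Since $v_n\ne v_m$, strict convexity implies $\|v_n\|>\|v_m\|$. Consequently,
$$\langle z_m,jv_n\rangle=\langle v_n-v_m,jv_n\rangle\ge\|v_n\|^{p-1}(\|v_n\|-\|v_m\|)>0.$$
We may therefore define $f_0,\dots,f_{k-1}\in F^*$ recursively by
$$j(u-z_{n+1})=\sum_{m=0}^n\langle z_m,jv_{n+1}\rangle f_m, \tag{3.3}$$
and all the coefficients are positive. Evaluating (3.3) at $z_l$ and using (3.2), we find by induction on $n$ that $\langle z_l,f_n\rangle=\delta_{ln}$ for $0\le l\le k$.

**Step 2: the steering subspaces.** Let $F'$ be the $\ell_p$-sum of copies of $F$ indexed by the sign vectors $g\in\{-1,1\}^k$ other than $(1,\dots,1)$. With $V$ from Lemma 3.4, put
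$$G=F\oplus_pF'\oplus_pV\oplus_pF,$$
and identify $F$ with the first summand. For $\alpha=(\alpha_0,\dots,\alpha_{k-1})$, define
$$\Psi_\pm(\alpha)=\Big(\sum_n\alpha_nf_n,\ \pm\Big(\sum_ng_n\alpha_nf_n\Big)_g,\ 0,\ 0\Big)\in G^*.$$
Let $W_\pm$ consist of all $\Psi_\pm(\alpha)+(0,0,\zeta,\psi)$ with $\zeta\in V^*$ and $\psi\in F^*$. Put $U_\pm=(W_\pm)_\perp$.

The number $\|\Psi_\pm(\alpha)\|^{p'}$ is the sum of $\|\sum_ng_n\alpha_nf_n\|^{p'}$ over all sign vectors. It is thus unchanged when the signs of the $\alpha_n$ change. By convexity,
$$\|\Psi_\pm(\alpha)+(0,0,\zeta,\psi)\|\ge\|\Psi_\pm(\alpha)\|\ge|\alpha_n|\,\|\Psi_\pm(e_n)\|.$$
The functional on the left takes the value $\alpha_n$ at $z_n$. By Lemma 2.2, for $n<k$ the cut produced by $U_\pm$ at $z_n$ has normal $\Psi_\pm(e_n)$. Every $z_m$ with $m>n$ satisfies these two cuts, and
$$\Psi_+(e_n)+\Psi_-(e_n)=2(f_n,0,0,0). \tag{3.4}$$

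**Step 3: the third subspace.** By the uniform convexity of $\ell_p(X)^*$, choose $0<\theta\le\gamma/2$ such that, for $\zeta$ and $\phi$ in its unit ball,
$$\|\zeta+\phi\|\ge2-2\theta\ \Longrightarrow\ \|\zeta-\phi\|\le\gamma/2. \tag{3.5}$$
The $\phi_n$ of Lemma 3.4 are linearly independent. Let $Z$ be their span. For $\zeta=\sum\alpha_n\phi_n\in Z$ and $\psi\in F^*$, define $T(\zeta,\psi)\in F^*$ by
$$\langle z,T(\zeta,\psi)\rangle=(1+\gamma)\sum_n(D'z)_n\alpha_n-\gamma\,(D''z)\sum_n\alpha_n+\frac\theta L\langle z,\psi\rangle.$$
Lemma 3.4 and Hölder's inequality give $\|T\|\le\Lambda_1:=2C_0\Lambda+1$. Since $\langle y_m,\phi_n\rangle=(1+\gamma)\delta_{mn}-\gamma$, we also have
$$\big|\langle z_m,T(\zeta,\psi)\rangle-\eta_m\langle y_m,\zeta\rangle\big|\le\theta\eta_m\|\psi\|. \tag{3.6}$$
Put $\lambda=\theta/\Lambda_1$ and
$$W_0=\{(\lambda T(\zeta,\psi),\chi,\zeta,\psi):\ \chi\in(F')^*,\ \zeta\in Z,\ \psi\in F^*\},\qquad U_0=(W_0)_\perp.$$
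The subspace $W_0$ is closed, so $U_0^\perp=W_0$.

Consider the cut produced by $U_0$ at $z_n$. The element of $W_0$ with $(\chi,\zeta,\psi)=(0,\phi_n,0)$ has norm at most $1+\theta$ and takes the value $\lambda\eta_n$ at $z_n$. In particular, $z_n\notin U_0$.

The maximizer in Lemma 2.2 has $\chi=0$. Rescale it so that $\|(\zeta,\psi)\|=1$; its norm is then at least $1$. Comparison with the preceding element gives
$$\langle z_n,T(\zeta,\psi)\rangle\ge\eta_n/(1+\theta).$$
By (3.6), $\langle y_n,\zeta\rangle\ge1-2\theta$. Hence $\|\zeta+\phi_n\|\ge2-2\theta$, and (3.5) yields $\|\zeta-\phi_n\|\le\gamma/2$. For $m\ne n$, another use of (3.6) gives
$$\langle z_m,T(\zeta,\psi)\rangle\le\eta_m(-\gamma+\gamma/2+\theta)\le0.$$
Thus every later point of the chain satisfies this cut.

**Step 4: the run.** Suppose that the first iterates on $U_+,U_-,U_0$ are $z_0,\dots,z_n$, with $n<k$. By Steps 2 and 3, $z_{n+1}\in C_{n+2}$. By (3.3) and (3.4), $j(u-z_{n+1})$ is a positive combination of normals of stored cuts, so it is nonpositive on $C_{n+2}$. It vanishes at $z_{n+1}$ by (3.2). Lemma 2.1 now gives $x_{n+2}=z_{n+1}$.

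**Step 5: regularity.** Every point $(z,z',v,z'')\in U_0$ satisfies $z'=0$ and $z''=-(\lambda\theta/L)z$. Every point of $U_+$ has its last two components equal to zero.

Suppose that $x$ is within $\rho$ of $U_+$ and of such a point of $U_0$. Then $\|(v,z'')\|\le2\rho$, and hence
$$\|x\|\le\rho+\|z\|+\|(v,z'')\|\le\Big(3+\frac{2L}{\lambda\theta}\Big)\rho.$$
So the intersection is $\{0\}$, and we may take $C_1=3+2/(\lambda\theta)$. □

It remains to construct long chains.

**Lemma 3.6** *There is $C_2=C_2(p)\ge1$ with the following property. For $0<h\le1/2$ and every integer $k\ge h^{t-s}$, some block contains a chain $z_0,\dots,z_k$ with $\|z_0\|\le C_2$ and $\|z_n\|\ge h$ for all $n$. This chain satisfies the hypotheses of Lemma 3.5 with*
$$\Lambda=C_2,\qquad L=C_2(kh^{s-t})^{1/s}.$$

*Proof* It suffices to treat $X=\mathbb R$. For general $X$, take a unit vector $w\in X$, replace $z_n$ by $z_n\otimes w$, and apply $jw$ coordinatewise before applying $D$. All implied constants below depend only on $p$.

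We first construct points $\tilde u,\tilde z_1,\dots,\tilde z_k$ in a block $\tilde F$, a number $\eta\asymp(h^t/k)^{1/s}$, and an operator $\tilde D:\tilde F\to\ell_s^k$ such that
$$\langle\tilde z_m,j(\tilde u-\tilde z_n)\rangle=0\quad(m\ge n),\qquad\tilde D\tilde u=0,\qquad\tilde D\tilde z_n=\eta e_n,$$
$$\|\tilde u\|\lesssim1,\qquad\|\tilde z_n\|\lesssim h,\qquad\|\tilde D\|\lesssim1. \tag{3.7}$$
Note that $(h^t/k)^{1/s}\le h$ by the assumption on $k$.

**Case $p\ge2$.** Define $\beta>0$ by $\beta^p=h\big((1+h)^{p-1}-(1-h)^{p-1}\big)$, so that $\beta^p\asymp h^2$. In $\ell_p^3$, put
$$c=(1+2h,1-2h,0),\qquad a=(2h,-2h,0),\qquad b=(h,-h,-\beta).$$
The functional $j(c-a)=(1,1,0)$ annihilates $a$ and $b$. The choice of $\beta$ gives $\langle b,j(c-b)\rangle=0$.

Let $\tilde F$ be the $\ell_p$-sum of $k$ copies of $\ell_p^3$, and set
$$\tilde u=k^{-1/p}(c,\dots,c),\qquad\tilde z_n=k^{-1/p}(0,\dots,0,b,a,\dots,a),$$
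with $b$ in position $n$. For $m\ge n$, the pairing $\langle\tilde z_m,j(\tilde u-\tilde z_n)\rangle$ vanishes in each summand. Let $\tilde D$ list the negatives of the third coordinates, and put $\eta=\beta k^{-1/p}$. Then $\|\tilde D\|=1$ and $\|\tilde z_n\|^p\lesssim h^p+\eta^p$, so (3.7) holds.

**Case $p<2$.** Put $\eta=(h^p/k)^{1/2}$, and define $\beta>0$ by
$$\beta^p=\tfrac12\eta\big((1+\eta)^{p-1}-(1-\eta)^{p-1}\big)\asymp\eta^2.$$
Let $r_1,\dots,r_k$ be the coordinate functions on $\Omega=\{-1,1\}^k$, with the uniform probability. In $\tilde F=L_p(\Omega)\oplus_p\ell_p^k$, set
$$\tilde u=\big(1,(2\beta,\dots,2\beta)\big),\qquad\tilde z_n=\big(-\eta r_n,(0,\dots,0,\beta,2\beta,\dots,2\beta)\big),$$
with $\beta$ in position $n$.

For $m>n$, the pairing $\langle\tilde z_m,j(\tilde u-\tilde z_n)\rangle$ vanishes in the first summand by independence, and in the second by disjointness of supports. For $m=n$, it equals $-\eta\,\mathbb E[r_n(1+\eta r_n)^{p-1}]+\beta^p=0$. The bounds on the norms of the points follow from $k\beta^p\asymp h^p$.

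Define $\tilde D(f,y)=-(\mathbb E[fr_n])_{n\le k}$. Khintchine's inequality in $L_{p'}$ and duality give $\|\tilde D\|\lesssim1$. So (3.7) holds again.

In both cases, append two scalar coordinates and put
$$z_0=(\tilde u,1,h),\qquad z_n=(\tilde z_n,0,h)\quad(1\le n\le k),$$
$$D'(\tilde z,\sigma_1,\sigma_2)=(\sigma_1,\tilde D\tilde z),\qquad D''(\tilde z,\sigma_1,\sigma_2)=(1-\eta)\sigma_1+\frac\eta h\sigma_2.$$
The new coordinates contribute nothing to (3.2). We have $Dz_0=(e_0,1)$ and $Dz_n=\eta(e_n,1)$ for $n\ge1$, so the points are distinct and form a chain. Since $\eta\lesssim h$, we have $\|D\|\lesssim1$. Finally, $\|z_0\|\lesssim1$, while for $n\ge1$,
$$\|z_n\|/\eta\lesssim h/\eta\asymp(kh^{s-t})^{1/s},$$
and the last quantity is at least $1$. □

We can now prove the main lower bound.

**Theorem 3.7** *Let $1<p<\infty$, let $X\ne\{0\}$ be uniformly convex and uniformly smooth, and suppose that $E=\ell_p(X)$ is not a Hilbert space. There are $c,K_0,\varepsilon_0>0$, depending only on $p$ and $X$, with the following property. For $K\ge K_0$ and $0<\varepsilon\le\varepsilon_0$, there are $u\ne0$ and a $K$-regular family of three closed subspaces with intersection $\{0\}$ on which Method B satisfies*
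$$\|x_n\|>\varepsilon\|u\|\quad\text{for all }n\le cK^{\max\{p,2\}}\varepsilon^{-|p-2|}.$$

*Proof* Let $\varepsilon_0=1/(4C_2)$ and $h=2C_2\varepsilon$. Let $C_1$ be the constant of Lemma 3.5 for $\Lambda=C_2$, and put
$$k=\Big\lfloor\Big(\frac K{2C_1C_2}\Big)^sh^{t-s}\Big\rfloor.$$
For $K\ge K_0:=4C_1C_2$, we have $k\ge h^{t-s}$. Lemmas 3.5 and 3.6 then give a $(K/2)$-regular family of three subspaces in a block. By Lemma 2.4, it is $K$-regular in $E$, with the same run. For $n\le k+1$,
$$\|x_n\|\ge h=2C_2\varepsilon>\varepsilon\|u\|.$$
Since $s-t=|p-2|$, the theorem follows. □

**Remark 3.8** a) The examples depend on $K$ and $\varepsilon$. For $p\ne2$, they show that no linear rate can be guaranteed in terms of $K$ and $p$ alone. We do not exhibit a single problem with sublinear convergence.

b) For $p\ne2$, we prove only the upper bound for Method A, which is all that the comparison requires. Its exact order remains open. We also do not know whether two subspaces suffice in Theorem 3.7.

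## 4 Applications

### 4.1 Lebesgue Spaces and Schatten Classes

An infinite-dimensional $L_p$ space contains an isometric copy of $\ell_p$ that is the range of a projection of norm one: take the closed span of a disjointly supported sequence. The real diagonal operators form such a copy in $S_p$. Lemma 2.4, Theorem 3.2 and Theorem 3.7 with $X=\mathbb R$ therefore give the following result.

**Theorem 4.1** *Let $1<p<\infty$ with $p\ne2$, and let $E$ be an infinite-dimensional $L_p$ space or the Schatten class $S_p$. For $K\ge K_0(p)$ and $0<\varepsilon\le\varepsilon_0(p)$,*
$$\mathcal N_A(K,\varepsilon)\lesssim\mathcal N_B(K,\varepsilon)\asymp K^{\max\{p,2\}}\varepsilon^{-|p-2|},$$
*with constants depending only on $p$.*

### 4.2 A Characterization of Hilbert Spaces

Combining Theorems 3.3 and 3.7 shows that there is no intermediate growth between $K$ and $K^2$.

**Theorem 4.2** *Let $E=\ell_p(X)$, where $1<p<\infty$ and $X\ne\{0\}$ is uniformly convex and uniformly smooth. For every sufficiently small fixed $\varepsilon>0$, the following are equivalent:*

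i) *$E$ is a Hilbert space;*

ii) *$\mathcal N_B(K,\varepsilon)=O(K)$ as $K\to\infty$;*

iii) $\liminf_{K\to\infty}\mathcal N_B(K,\varepsilon)/K^2=0$.

For example, let $X$ be a smooth, strictly convex, non-Euclidean plane, as close to Euclidean as we wish. Then Method B is not accelerated in $\ell_2(X)$. The acceleration is thus an isometric property, and an arbitrarily small change of norm can destroy it.

### 4.3 The Common Null Point Problem

The metric resolvent of the normal cone of $Q_i$ is $P_{Q_i}$ for every value of the resolvent parameter. Also, an exact projection meets every tolerance $\delta_n\ge0$. Hence the runs in Theorem 3.7 are admissible in [18, Theorem 3.3] with zero enlargement, for all resolvent parameters and all tolerances. No choice of these parameters can improve the guarantee below the bound of Theorem 3.7.

## 5 The Numerical Test Revisited

The rates above cannot be seen on one problem of finite codimension as $\varepsilon\to0$, because both methods then terminate. In Euclidean spaces, finite termination on conical problems goes back to Pang [13]. The following bound holds in our general setting.

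**Proposition 5.1** *If the closed affine subspaces $Q_i$ have an intersection $S$ of finite codimension $d$, then both methods satisfy $x_n=P_Su$ for $n\ge3^d$. If the $Q_i$ are $N$ hyperplanes, this also holds for $n\ge2N+1$.*

*Proof* An iterate in $S$ equals $P_Su$, since $S\subset C_n$, and the sequence is constant from then on. So it suffices to count the iterates outside $S$.

After translation, $|x|=\max_id(x,Q_i)$ is a norm on $E/S$. Let $\phi$ be the unit normal of a stored farthest cut at $x_n\notin S$. Then $|\langle z,\phi\rangle|\le|z|$ for all $z$, $\langle x_n,\phi\rangle=|x_n|$, and $\langle x_m,\phi\rangle\le0$ for $m>n$. So the points $x_n/|x_n|$ with $x_n\notin S$, together with $0$, are at mutual distance at least $1$. The open balls of radius $1/2$ about them are disjoint and lie in the ball of radius $3/2$. Comparing volumes, there are at most $3^d-1$ such iterates.

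A hyperplane can produce only two proper half-spaces, and each iterate outside $S$ adds one that was not stored before. This gives the second bound. □

The test in [18, Section 5] uses ten hyperplanes in $L_2([0,1])$. In exact arithmetic, both methods therefore reach the solution by $n=21$. The counts $48$, $121$ and $164$ in [18, Table 1] must reflect the numerical implementation rather than the exact iterations.
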